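\documentclass[letterpaper,10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\title{\LARGE\textbf{Half the Relative Degree: Counting Smooth Barrier Functions\\ for a Goal on the Constraint Boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a constraint of relative degree $n$, high-order Control Barrier Functions describe a safe set by $n$ inequalities, while the safe backstepping of Taylor, Ong, Molnar and Ames uses one. We determine how much of this saving survives when the safe set must contain an equilibrium on the constraint boundary, as in docking or nonovershooting control. For nondegenerate smooth inequalities and locally bounded inputs, the least possible number is exactly $\lceil n/2\rceil$. It rises to $n$ if the controller must vanish continuously at the equilibrium. The lower bounds are local, and the matching constructions assume a global relative degree. We then add asymptotic stability, for strict-feedback systems with invertible layers and a smooth, safe and stabilizing top-level controller. For barrier functions with $\beta$-H\"older gradients, $0<\beta\le1$, the least number is exactly $\lceil\beta n/(1+\beta)\rceil$, and it is attained with a controller that switches at most once.
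\end{abstract}

\section{Introduction}

Control Barrier Functions (CBFs) certify safety by describing an invariant set through inequalities \cite{ames}. When the input first appears in the $n$-th derivative of a constraint, exponential and high-order CBFs use one inequality for each lower derivative, so their safe set has $n$ faces \cite{nguyen,xiao}. Taylor, Ong, Molnar and Ames showed that backstepping yields a single smooth barrier function through any number of layers \cite{taylor}. Their main result, stated for one layer, combines this function with a Lyapunov function to obtain safety and stability together. Rectified CBFs \cite{ong} and funnel-based CBFs \cite{lanza} are later single-function constructions.

Many tasks place the goal on the boundary of the constraint. A vehicle that lands, docks or stops at a line must come to rest exactly where the constraint becomes active, as in nonovershooting control \cite{krstic}. The hypotheses of \cite{taylor} allow this case. A closed safe set must then contain the goal if any trajectory is to converge to it. The $n$ high-order inequalities define such a set, and for $n=2$ so does the one backstepping inequality. This raises the question of how few inequalities can do so in general.

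Earlier results on the limits of CBFs address other questions. The Euler characteristic can prevent a given compact set from being made safe by continuous feedback \cite{kvalheim,desa}. Converse theorems supply a CBF for a set already known to be safe and to be described by one function \cite{mestres}. Loss of relative degree has motivated the use of several CBFs \cite{brunke}, and it obstructs high-order CBFs for a two-sided constraint \cite[Ex.~7]{lanza}. We know of no earlier lower bound on the number of barrier functions that grows with the relative degree.

This paper shows that at a boundary goal the number of smooth barrier functions can be halved, and no more. After the definitions in Section~\ref{sec:background}, Section~\ref{sec:lower} proves that $\lceil n/2\rceil$ functions are needed with bounded inputs, and $n$ with a controller that vanishes continuously at the goal. Consequently, the joint design of \cite{taylor} has no general extension to two or more layers. Section~\ref{sec:square} attains $\lceil n/2\rceil$ by reading the one-step formula of \cite{taylor} as the completion of a square, and then taking the square root of a polynomial of higher degree. Section~\ref{sec:joint} adds asymptotic stability and finds the exact count for each H\"older class up to $C^{1,1}$. Section~\ref{sec:examples} gives two examples.

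\section{Background}
\label{sec:background}
This section fixes the objects to be counted and recalls the two standard constructions.

Consider a smooth system:
\begin{equation}
\label{eq:sys}
\dot{\mb z}=\mb f(\mb z)+\mb g(\mb z)\mb u,\qquad \mb f(\mb 0)=\mb 0,
\end{equation}
with $\mb z\in\R^d$ and $\mb u\in\R^p$, and a smooth constraint $h_0(\mb z)\ge0$. The goal is the origin, and we assume throughout that $h_0(\mb 0)=0$. We also assume that $h_0$ has relative degree $n\ge2$ at the origin, meaning that near the origin:
\begin{equation}
\label{eq:reldeg}
L_{\mb g}L_{\mb f}^jh_0=\mb 0\quad(j\le n-2),\qquad L_{\mb g}L_{\mb f}^{n-1}h_0\ne\mb 0.
\end{equation}
The relative degree is \emph{global} if \eqref{eq:reldeg} holds on $\R^d$. Let $\mb A=D\mb f(\mb 0)$, $\mb B=\mb g(\mb 0)$ and $\mb c=Dh_0(\mb 0)$. The function $L_{\mb f}^jh_0$ vanishes at the origin and has differential $\mb c\mb A^j$ there. Hence $\mb c\mb A^j\mb B=\mb 0$ for $j\le n-2$ and $\mb c\mb A^{n-1}\mb B\ne\mb 0$, so the rows $\mb c,\dots,\mb c\mb A^{n-1}$ are linearly independent.

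We write $s_\pm=\max\{\pm s,0\}$. For $\beta\in(0,1]$, a function is $C^{1,\beta}$ if its gradient is locally $\beta$-H\"older. In particular, every $C^2$ function is $C^{1,1}$.

\subsection{Barrier Families}

\begin{definition}[\textit{Barrier Family}]
\label{def:family}
Functions $H_1,\dots,H_N\in C^{1,\beta}(\R^d)$ form a \emph{barrier family} of size $N$, with safe set $\C=\{\mb z\mid H_i(\mb z)\ge0\text{ for all }i\}$, if:
\begin{enumerate}
\item[(i)] $\mb 0\in\C$, and $h_0\ge0$ on $\C$;
\item[(ii)] some $\mb w_0\in\R^d$ has $DH_i(\mb 0)\mb w_0>0$ for every \emph{active} index $i$, that is, every $i$ with $H_i(\mb 0)=0$;
\item[(iii)] there are $U,\bar t>0$ such that, from every state of $\C$ close enough to the origin, some measurable input with $\|\mb u\|\le U$ keeps the state in $\C$ on $[0,\bar t\,]$.
\end{enumerate}
\end{definition}

The nondegeneracy condition (ii) extends the usual requirement that a barrier function have nonzero gradient on its zero set. Without it, one smooth inequality could describe any closed set. In (iii), the bound $U$ may be arbitrarily large.

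We say that a controller $\mb u=\mb k(\mb z)$ \emph{renders $\C$ safe} if, from each point of $\C$, the closed loop has a solution that remains in $\C$ and is defined for all time or until it escapes to infinity. Any locally bounded controller with this property gives (iii).

\subsection{High-Order CBFs and Backstepping}

Suppose that the relative degree is global. Set $y_n=h_0$ and $y_{k-1}=y_k+L_{\mb f}y_k/k$ for $k=n,\dots,2$. These functions vanish at the origin, have independent differentials there, and satisfy:
\begin{equation}
\label{eq:lags}
\dot y_1=v-y_1,\qquad \dot y_k=k(y_{k-1}-y_k)\quad(2\le k\le n),
\end{equation}
where $v$ is a new input, realized by:
\begin{equation}
\label{eq:realize}
\mb u=(L_{\mb g}y_1)^\dagger(v-y_1-L_{\mb f}y_1).
\end{equation}
The choice $v=0$ is a smooth controller that vanishes at the origin and makes $y_1,\dots,y_n$ a barrier family of size $n$. This is the construction of \cite{krstic,nguyen,xiao} with particular gains.

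For a top-level state $\mb x$ driven through one layer $\bs\xi$, backstepping \cite{taylor} uses the single function:
\begin{equation}
\label{eq:taylor}
h(\mb x,\bs\xi)=h_0(\mb x)-\frac1{2\mu}\|\bs\xi-\mb k_0(\mb x)\|^2,
\end{equation}
where $\mb k_0$ is a safe top-level controller and $\mu>0$. Its safe set contains the origin when $\mb k_0(\mb 0)=\mb 0$. Each further layer subtracts another squared tracking error.

\section{Lower Bounds for Barrier Families}
\label{sec:lower}
This section bounds the size of an arbitrary barrier family from below. A set with few smooth faces contains states that are very close to the constraint and are approaching it too quickly to be stopped.

Fix a $C^{1,\beta}$ barrier family and define the cone:
\begin{equation}
T=\{\mb w\mid DH_i(\mb 0)\mb w\ge0\text{ for all active }i\}.
\end{equation}
Let $T^*$ be the set of nonnegative combinations of the active rows $DH_i(\mb 0)$. By Farkas' lemma, $T^*$ consists of exactly the rows that are nonnegative on $T$. Given $\mb w\in T$, condition (ii) and Taylor's theorem give an $M>0$ such that:
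\begin{equation}
\label{eq:probe}
\mb z_s\triangleq s\mb w+Ms^{1+\beta}\mb w_0\in\C
\end{equation}
for all small $s>0$. Since $h_0(\mb z_s)\ge0$, we obtain $\mb c\mb w\ge0$. Thus $\mb c\in T^*$.

\begin{lemma}
\label{lem:probe}
Let $\mb w\in T$ and $j\le n-1$. If $\mb c\mb A^i\mb w=0$ for all $i<j$ and $\mb c\mb A^j\mb w<0$, then $j\ge\beta n/(1+\beta)$.
\end{lemma}

\begin{proof}
As $\mb c\in T^*$, we have $j\ge1$. Start at $\mb z_s$, apply the input given by (iii), and let $\psi(t)=h_0(\mb z(t))\ge0$. On a time interval independent of $s$, the state stays in a compact neighborhood on which \eqref{eq:reldeg} holds. There $\psi^{(i)}=L_{\mb f}^ih_0$ for $i<n$, and $\psi^{(n)}$ is bounded independently of $s$. Moreover, $\psi^{(i)}(0)=s\,\mb c\mb A^i\mb w+O(s^{1+\beta})$ for $i<n$. Taylor's theorem gives constants $K,\kappa>0$ such that:
\begin{equation}
0\le\psi(t)\le Ks^{1+\beta}-\kappa st^j+Kt^n
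\end{equation}
for all small $s$ and $t$. Taking $t^j=2Ks^\beta/\kappa$ yields $s^{1+\beta}=O(s^{\beta n/j})$ as $s\to0$. Hence $\beta n/j\le1+\beta$.
\end{proof}

We now obtain three lower bounds. The last two use Farkas' lemma in the way familiar from invariant polyhedra \cite{blanchini}.

\begin{theorem}
\label{thm:lower}
Suppose that $h_0(\mb 0)=0$ and that $h_0$ has relative degree $n$ for \eqref{eq:sys} at the origin. Every $C^{1,\beta}$ barrier family of size $N$ satisfies the following.
\begin{enumerate}
\item[(a)] $N\ge\lceil\beta n/(1+\beta)\rceil$. In particular, $N\ge\lceil n/2\rceil$ if $\beta=1$.
\item[(b)] If $\C$ is rendered safe by a controller with $\mb k(\mb 0)=\mb 0$ and $\|\mb k(\mb z)\|=o(\|\mb z\|^{1-\beta})$ as $\mb z\to\mb 0$, then $N\ge n$.
\item[(c)] If $\beta=1$, the system and $h_0$ are linear, and $\C$ is convex, then $N\ge n-1$.
\end{enumerate}
\end{theorem}

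\begin{proof}
(a) Let $\mb w$ lie in the common kernel of the active rows, so that $\pm\mb w\in T$. Lemma~\ref{lem:probe}, applied to $\mb w$ or $-\mb w$, shows that $\mb c\mb A^j\mb w=0$ for every $j<\beta n/(1+\beta)$. The span of the active rows therefore contains $\lceil\beta n/(1+\beta)\rceil$ independent rows.

(b) We claim that every $\bs\ell\in T^*$ with $\bs\ell\mb B=\mb 0$ satisfies:
\begin{equation}
\label{eq:face}
\mb w\in T,\quad\bs\ell\mb w=0\implies\bs\ell\mb A\mb w\ge0.
\end{equation}
Suppose that some $\mb w$ violates this. Let $H$ be a nonnegative combination of the active $H_i$ with $DH(\mb 0)=\bs\ell$. Then $H\ge0$ on $\C$, and $H(\mb z_s)\le K_1s^{1+\beta}$ for some $K_1$. Fix $K>0$ and follow the closed loop from $\mb z_s$. While $\|\mb z\|\le2s\|\mb w\|$, the speed is $o(s^{1-\beta})$. Hence $\mb z(t)=s\mb w+o(s)$ uniformly for $t\in[0,Ks^\beta]$. On this interval $L_{\mb g}H=O(s^\beta)$, because $\bs\ell\mb B=\mb 0$, and so $\dot H=s\,\bs\ell\mb A\mb w+o(s)$. It follows that:
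\begin{equation}
0\le H(\mb z(Ks^\beta))\le\big(K_1+K\bs\ell\mb A\mb w+o(1)\big)s^{1+\beta}.
\end{equation}
This fails for large $K$, which proves \eqref{eq:face}.

By \eqref{eq:face}, the row $\bs\ell\mb A$ is nonnegative on $T\cap\{\mb w\mid\bs\ell\mb w\le0\}$. Farkas' lemma then gives a $\lambda\ge0$ with $\bs\ell(\mb A+\lambda\mb I)\in T^*$. Starting from $\bs\ell_0=\mb c$, we obtain rows:
\begin{equation}
\label{eq:rows}
\bs\ell_j=\mb c(\mb A+\lambda_1\mb I)\cdots(\mb A+\lambda_j\mb I)\in T^*.
\end{equation}
The recursion continues up to $j=n-1$, since $\bs\ell_j\mb B=\mb 0$ for $j\le n-2$. These $n$ rows are independent, so $N\ge n$.

(c) Convexity and $\mb 0\in\C$ give $\C\subseteq T$. Thus any $\bs\ell_j$ as in \eqref{eq:rows} is itself a linear constraint that holds on $\C$, and it has relative degree $n-j$. If $n-j\ge3$, then Lemma~\ref{lem:probe} for this constraint gives \eqref{eq:face}, because $1<(n-j)/2$. The recursion therefore produces $\bs\ell_0,\dots,\bs\ell_{n-2}\in T^*$.
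\end{proof}

The hypothesis of (b) holds for every locally Lipschitz controller that vanishes at the origin. For $\beta=1$, continuity at the origin can replace the Lipschitz condition.

\begin{remark}
The top level $\dot x=\xi$, with $h_0=x$, $k_0=-x$ and Lyapunov function $x^2$, meets the hypotheses of the joint design in \cite[Sec.~V]{taylor}. Place $r$ integrators below it, so that $n=r+1$. For $r=1$, part (b) shows that no controller which is continuous at the origin can hold the goal and render the safe set of \eqref{eq:taylor} safe. For $r\ge2$, part (a) excludes every joint design with one $C^2$ barrier function and a locally bounded controller. The multi-step safety theorem of \cite[Sec.~IV]{taylor} is unaffected, but its safe set must omit the goal for every choice of gains.
\end{remark}

\section{Multi-Step Completion of the Square}
\label{sec:square}
This section attains all three bounds of Theorem~\ref{thm:lower} for smooth functions. Like \cite{breeden}, we certify safety using a constant input. The algebraic tool is the approximate square root of a polynomial \cite{abhyankar}.

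Fix an integer $1\le m\le n/2$, and attach to the state of \eqref{eq:lags} the polynomial:
\begin{equation}
\pi(\tau)=\tau^{2m}+\sum_{k=1}^{2m}\binom{2m}{k}y_k\tau^{2m-k}.
\end{equation}
There is a unique monic polynomial $q$ of degree $m$ with $\deg(\pi-q^2)<m$. Its coefficients are found by matching powers of $\tau$ from the top, and they are polynomials in $y_1,\dots,y_m$. Define $H_{m+1},\dots,H_{2m}$ by:
\begin{equation}
\label{eq:root}
\pi(\tau)-q(\tau)^2=\sum_{k=m+1}^{2m}\binom{2m}{k}H_k\tau^{2m-k},
\end{equation}
and set $H_k=y_k$ for $2m<k\le n$.

\begin{theorem}
\label{thm:square}
Suppose that $h_0(\mb 0)=0$ and that $h_0$ has global relative degree $n$ for \eqref{eq:sys}. Then $H_{m+1},\dots,H_n$ form a smooth barrier family, and the smooth controller \eqref{eq:realize} with $v=1$ renders its safe set safe. Consequently, the least size of a smooth barrier family is:
\begin{enumerate}
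\item[(a)] $\lceil n/2\rceil$ in general;
\item[(b)] $n$ if $\C$ must be rendered safe by a controller that vanishes at the origin and is continuous there;
\item[(c)] $n-1$ if the system and $h_0$ are linear and $\C$ must be convex.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal L_j=\partial_t-(1+\tau)\partial_\tau+j$. Comparing coefficients shows that \eqref{eq:lags} with $v=1$ implies $\mathcal L_{2m}\pi=0$. Since $\mathcal L_{2m}(q^2)=2q\,\mathcal L_mq$, we have:
\begin{equation}
\mathcal L_{2m}(\pi-q^2)=-2q\,\mathcal L_mq.
\end{equation}
The left side has degree less than $m$ in $\tau$, and the right side is a multiple of $q$. Both sides therefore vanish. With the convention $H_m=0$, the coefficients of the left side give:
\begin{equation}
\label{eq:cascade}
\dot H_k=k(H_{k-1}-H_k),\qquad m<k\le2m.
\end{equation}
Setting $\tau=0$ in \eqref{eq:root} gives $y_{2m}=H_{2m}+q(0)^2\ge H_{2m}$. Hence $\dot H_k\ge k(H_{k-1}-H_k)$ for $k>2m$ as well. By induction on $k$, all the $H_k$ remain nonnegative from initial states in $\C$. Also $h_0=y_n\ge H_n$, so $h_0\ge0$ on $\C$.

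Each $H_k$ vanishes at the origin and equals $y_k$ minus a polynomial in $y_1,\dots,y_m$. The differentials at the origin are thus independent, which gives (ii).

Taking $m=\lfloor n/2\rfloor$ attains (a), and the family $y_1,\dots,y_n$ attains (b). For $m=1$ the functions are $y_2-y_1^2,y_3,\dots,y_n$. They are concave in the linear case, and so attain (c). Minimality follows from Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
The functions in \eqref{eq:cascade} support one another, as in a vector barrier certificate \cite{sogokon}. We are counting the functions that describe the safe set. This differs from the number of constraints in a quadratic program, which is one for high-order CBFs.
\end{remark}

\section{Joint Stability and Safety}
\label{sec:joint}
The safe set of Theorem~\ref{thm:square} contains the goal, but the controller $v=1$ moves the state away from it. This section constructs families of the least possible size within which the goal can also be stabilized.

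Consider a smooth strict-feedback system:
\begin{subequations}
\label{eq:sf}
\begin{align}
\dot{\mb x}&=\mb f_0(\mb x)+\mb g_0(\mb x)\bs\xi_1,\\
\dot{\bs\xi}_i&=\mb f_i(\mb x,\bs\xi_1,\dots,\bs\xi_i)+\mb g_i(\mb x,\bs\xi_1,\dots,\bs\xi_i)\bs\xi_{i+1},
\end{align}
\end{subequations}
for $i=1,\dots,r$, with $\bs\xi_i\in\R^p$ and $\bs\xi_{r+1}=\mb u$. Every $\mb f_i$ vanishes at the origin, and $\mb g_1,\dots,\mb g_r$ are invertible everywhere. The smooth constraint $h_0(\mb x)\ge0$ satisfies $h_0(\mb 0)=0$ and $L_{\mb g_0}h_0(\mb x)\ne\mb 0$ for all $\mb x$, so it has global relative degree $n=r+1$. Following \cite{taylor}, we suppose that a smooth $\mb k_0$ with $\mb k_0(\mb 0)=\mb 0$ makes the origin of $\dot{\mb x}=\mb f_0+\mb g_0\mb k_0$ asymptotically stable, and that:
\begin{equation}
\label{eq:top}
Dh_0(\mb x)\big(\mb f_0(\mb x)+\mb g_0(\mb x)\mb k_0(\mb x)\big)\ge-\alpha_0(h_0(\mb x))
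\end{equation}
for all $\mb x$, where $\alpha_0$ is a globally Lipschitz extended class $\mathcal K_\infty$ function.

\begin{theorem}
\label{thm:joint}
Under these assumptions, for every $\beta\in(0,1]$ the system \eqref{eq:sf} has a $C^{1,\beta}$ barrier family of size:
\begin{equation}
N=\left\lceil\frac{\beta n}{1+\beta}\right\rceil,
\end{equation}
and none of smaller size. The family can be chosen so that a locally bounded static controller, with solutions that switch at most once, renders $\C$ safe and makes the origin locally asymptotically stable for initial states in $\C$. For the scalar chain of integrators with $h_0=x$, the solution from every point of $\C$ converges to the origin.
\end{theorem}

We design the family so that it is invariant under $v=1$ and has a segment of rest states, ending at the goal, in its interior. The controller first approaches this segment and then slides along it. Sliding along rest states is the idea behind reference governors \cite{gilbert}. Here homogeneity lets the maneuver take place at the scale of the initial state, which is what gives Lyapunov stability.

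\subsection{Reduction to a Scalar Cascade}

Rescale time so that the Lipschitz constant of $\alpha_0$ is at most $n$. Vector bundles over Euclidean space are trivial, so there is a smooth invertible matrix $\mb R(\mb x)$ with first row $L_{\mb g_0}h_0(\mb x)$. Let $\mb e=\mb R(\mb x)(\bs\xi_1-\mb k_0(\mb x))$. By the triangular structure of \eqref{eq:sf}, the variables $(\mb x,\mb e,\dots,\mb e^{(r-1)})$ are global coordinates centered at the origin, and $\mb e^{(r)}$ can be assigned by smooth feedback. We give $e_2,\dots,e_p$ exponentially stable linear dynamics.

For the rest of this section, set $y_n=h_0$, $y_{n-1}=e_1/n$, $y_{k-1}=y_k+\dot y_k/k$ for $2\le k<n$, and $v=y_1+\dot y_1$. The first $n-1$ equations of \eqref{eq:lags} hold, and \eqref{eq:top} replaces the last one by:
\begin{equation}
\label{eq:last}
\dot y_n\ge n\big(y_{n-1}-(y_n)_+\big).
\end{equation}

Let $m=n-N=\lfloor n/(1+\beta)\rfloor$, so that $\lfloor n/2\rfloor\le m<n$. We will construct $C^{1,\beta}$ functions:
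\begin{equation}
\label{eq:form}
H_k=y_k-P_k(y_1,\dots,y_m),\qquad m<k\le n,
\end{equation}
with $P_k(\mb 0)=0$ and $P_n\ge0$. We will also construct a feedback $v(\mb y)\in[0,1]$ that keeps all the $H_k$ nonnegative and ensures:
\begin{equation}
\label{eq:decay}
|y_k(t)|\le\gamma(\|\mb y(0)\|)e^{-\nu t},\qquad k<n,
\end{equation}
for some $\gamma\in\mathcal K_\infty$ and $\nu>0$, as long as the solution exists.

Two cases are quickly handled. If $n=2m+1$, we apply the construction for length $2m$ to $y_1,\dots,y_{2m}$ and append $H_n=y_n$. Then $y_{2m}\ge0$, so \eqref{eq:last} keeps $y_n\ge0$. The bound \eqref{eq:decay} extends to $y_{2m}$ through its stable linear equation.

If $n=2$, we take $H_2=y_2-(y_1)_-^2$, with $v=1$ for $y_1<0$ and $v=0$ otherwise. This is a rectified CBF \cite{ong}. Whenever $H_2<0$, we have $\dot H_2\ge2\big((y_1)_-^2-(y_2)_+\big)\ge0$. Moreover $|y_1(t)|\le|y_1(0)|e^{-t}$.

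It remains to treat $2\le m<n\le2m$.

\subsection{Construction of the Barrier Functions}

Give $y_k$ the weight $k$. A function of variables $w_i$ with weights $\omega_i\in\{1,\dots,n\}$ is \emph{homogeneous of degree $k$} if the substitution $w_i\mapsto\rho^{\omega_i}w_i$ multiplies it by $\rho^k$ for all $\rho>0$. We use the homogeneous norm $[\mb w]=(\sum_iw_i^{2L/\omega_i})^{1/(2L)}$ with $L=n!$, which is smooth away from the origin.

\begin{lemma}
\label{lem:reg}
Let $F$ be homogeneous of degree $k$ and $C^{1,\beta}$ away from the origin. If $\omega=\max_i\omega_i$ satisfies $(1+\beta)\omega\le k$, then $F$ is $C^{1,\beta}$ everywhere and $DF(\mb 0)=\mb 0$.
\end{lemma}

\begin{proof}
Near the origin, $F=O([\mb w]^k)=O(\|\mb w\|^{1+\beta})$, so $DF(\mb 0)=\mb 0$. The partial derivative $F_i$ is homogeneous of degree $k-\omega_i\ge\beta\omega$. It is bounded on $\{[\mb w]\le1\}$ and H\"older near $\{[\mb w]=1\}$. Thus $|F_i(\mb w)-F_i(\mb w')|\le K\|\mb w-\mb w'\|^\beta$ whenever $[\mb w']\le[\mb w]=1$. For $[\mb w']\le[\mb w]=\rho\le1$, scaling gives the same bound with the additional factor $\rho^{k-\omega_i-\beta\omega}\le1$.
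\end{proof}

We treat $y_1,\dots,y_n$ formally as moments, and pass to the mean $a=y_1$ and the central moments $\mu_2,\dots,\mu_n$ defined by:
\begin{equation}
\label{eq:moments}
y_k=\sum_{j=0}^k\binom kj\mu_ja^{k-j},\qquad\mu_0=1,\quad\mu_1=0.
\end{equation}
This is a triangular polynomial change of coordinates, and $\mu_j$ has weight $j$. Let $\mathcal D$ denote differentiation along \eqref{eq:lags} with $v=1$. By \eqref{eq:moments} we have $\partial_ay_k=ky_{k-1}$, where $y_0=1$. Euler's identity then gives:
\begin{equation}
\label{eq:euler}
\mathcal DF=\partial_aF-kF
\end{equation}
for every $C^1$ function $F$ that is homogeneous of degree $k$. In particular, $\mathcal Da=1-a$ and $\mathcal D\mu_j=-j\mu_j$.

Write $\bs\mu=(\mu_2,\dots,\mu_m)$, so that $(a,\bs\mu)$ depends only on $y_1,\dots,y_m$. For $m\le k\le n$, define:
\begin{multline}
Q_k(a,\bs\mu)=\sum_{j=0}^m\binom kj\mu_ja^{k-j}-\frac34a_+^k\\
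+\sum_{j=m+1}^k\binom kj\phi_j(\bs\mu)a^{k-j},
\end{multline}
where $\phi_j$ is a function to be chosen, homogeneous of degree $j$. Note that $\partial_aQ_k=kQ_{k-1}$ for $k>m$, and that $Q_m=y_m-\frac34a_+^m$.

The rest state of \eqref{eq:lags} under $v=\theta$ is $\mb y=(\theta,\dots,\theta)$. For $\theta\in[0,1]$, these are the moments of a Bernoulli variable. At this state $a=\theta$ and:
\begin{equation}
\label{eq:bernoulli}
\mu_j=\theta(1-\theta)^j+(1-\theta)(-\theta)^j.
\end{equation}
We denote the corresponding value of $\bs\mu$ by $\bs\mu_\theta$.

\begin{lemma}
\label{lem:fit}
There are homogeneous $C^{1,1}$ functions $\phi_j$ such that:
\begin{equation}
\label{eq:fit}
0<Q_k(\theta,\bs\mu_\theta)<\theta
\end{equation}
for all $\theta\in(0,1]$ and $m<k\le n$.
\end{lemma}

\begin{proof}
If the $\phi_j$ vanish at $\bs\mu_\theta$, then at the rest state:
\begin{align}
Q_k&=\tfrac14\theta^k+\textstyle\sum_{j=2}^m\binom kj\mu_j\theta^{k-j},\label{eq:low}\\
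\theta-Q_k&=\tfrac34\theta^k+\textstyle\sum_{j=m+1}^k\binom kj\mu_j\theta^{k-j}.\label{eq:high}
\end{align}
Both are positive for $\theta\le\frac12$, where all $\mu_j\ge0$. Both are also positive for $\theta$ near $1$, where $\mu_j\to0$ for $j\ge2$.

For $k\le5$ we take $\phi_k=0$ and check the range $\theta\ge\frac12$. There \eqref{eq:bernoulli} gives $\mu_2,\mu_4\ge0$, $\mu_3\ge-\theta\mu_2$ and $\mu_j\ge-\theta^j/2$. Since $m\le4$ and $\binom k3\le\binom k2$, the sum \eqref{eq:low} is positive. The sum \eqref{eq:high} is at least $\theta^k/4$ if $k=m+1$ or $(m,k)=(3,5)$. As $k\le2m$, the only other pair is $(m,k)=(2,4)$, for which:
\begin{equation}
\theta-Q_4=\theta\big(1-6\theta^2+\tfrac{23}4\theta^3\big)\ge\tfrac{17}{529}\theta.
\end{equation}
The last step holds because the cubic is least at $\theta=16/23$.

For $k\ge6$ we have $m\ge3$, and we argue by induction on $k$. Assume that the earlier $\phi_j$ are smooth along the curve $\bs\mu_\theta$, $0<\theta<1$, and vanish on it for $\theta$ near $0$ and $1$. Let $\hat Q(\theta)$ be the value of $Q_k(\theta,\bs\mu_\theta)$ when $\phi_k=0$. By the first paragraph, it satisfies \eqref{eq:fit} outside a compact set $J\subset(0,1)$. Choose a smooth, compactly supported $\chi:(0,1)\to[0,1]$ that equals $1$ on $J$. Then \eqref{eq:fit} holds for all $\theta$ provided that:
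\begin{equation}
\label{eq:target}
\phi_k(\bs\mu_\theta)=\chi(\theta)\big(\theta/2-\hat Q(\theta)\big).
\end{equation}
Along the curve, the skewness $\mu_3\mu_2^{-3/2}$ equals $(1-2\theta)/\sqrt{\theta(1-\theta)}$, which maps $(0,1)$ diffeomorphically onto $\R$. We can therefore meet \eqref{eq:target} with:
\begin{equation}
\phi_k=\begin{cases}\mu_2^{k/2}\varphi_k(\mu_3\mu_2^{-3/2}),&\mu_2>0,\\0,&\mu_2\le0,\end{cases}
\end{equation}
for a smooth, compactly supported $\varphi_k$. As a function of $(\mu_2,\mu_3)$, this is homogeneous of degree $k\ge6$ and smooth away from the origin. It is $C^{1,1}$ by Lemma~\ref{lem:reg}.
\end{proof}

We take $P_k=Q_k$ for $m<k<n$. The last function must also be nonnegative, which requires a correction.

\begin{lemma}
\label{lem:top}
There is a $C^{1,\beta}$ function $P_n(a,\bs\mu)\ge0$, homogeneous of degree $n$, such that $\partial_aP_n\le nQ_{n-1}$ everywhere and $P_n(\theta,\bs\mu_\theta)<\theta$ for all $\theta\in(0,1]$.
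\end{lemma}

\begin{proof}
Let $Q=Q_n+2a_-^n$. Then $Q(a,\mb 0)\ge|a|^n/4$, and the terms involving $\bs\mu$ have degree at most $n-2$ in $a$. The set where $[\bs\mu]=1$ and $Q\le1$ is therefore compact. Let $M$ bound both $|a|$ and $|\partial_aQ|$ on it. For $\delta\in(0,1]$, choose a smooth $\chi_\delta:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[\delta,\infty)$. Set $P_n=Q+G$, where $G(a,\mb 0)=0$ and, for $\bs\mu\ne\mb 0$:
\begin{equation}
G(a,\bs\mu)=M[\bs\mu]^{n-1}\int_a^\infty\chi_\delta\!\left(\frac{Q(b,\bs\mu)}{[\bs\mu]^n}\right)db.
\end{equation}
The integrand vanishes unless $|b|\le M[\bs\mu]$. Thus $G$ is homogeneous of degree $n$ and nonincreasing in $a$, and for every $\delta$ it satisfies:
\begin{equation}
\label{eq:Gbound}
0\le G\le2M^2[\bs\mu]^n.
\end{equation}

\emph{Regularity.} The function $Q$ is $C^{1,1}$, and so is $G$ where $\bs\mu\ne\mb 0$. Near a point $(a,\mb 0)$ with $a>0$, we have $G=0$. Near such a point with $a<0$, $G$ equals the homogeneous function $G(-\infty,\bs\mu)$ of $\bs\mu$ alone. This function is $C^{1,\beta}$ by Lemma~\ref{lem:reg}, since $(1+\beta)m\le n$. Hence $G$ is $C^{1,\beta}$ away from the origin, and a second use of Lemma~\ref{lem:reg} covers the origin.

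\emph{Inequalities.} We have $\partial_aP_n\le\partial_aQ_n=nQ_{n-1}$. If $Q(a,\bs\mu)<0$, then $\bs\mu\ne\mb 0$, and $Q(\cdot,\bs\mu)$ has a first zero $b>a$. By homogeneity and the choice of $M$:
\begin{equation}
-Q(a,\bs\mu)\le M[\bs\mu]^{n-1}(b-a)\le G(a,\bs\mu).
\end{equation}
Hence $P_n\ge0$.

\emph{Rest states.} As $\theta\to0$, all coordinates are $O(\theta)$, so homogeneity and \eqref{eq:Gbound} give $P_n=O(\theta^{n/m})=o(\theta)$. As $\theta\to1$, they give $P_n\to\frac14$. Both estimates are uniform in $\delta$. Thus $P_n<\theta$ outside a compact set $J\subset(0,1)$ that does not depend on $\delta$.

Let $\theta\in J$ and $b\ge\theta$. At $(b,\bs\mu_\theta)$, the coordinate $y_m$ is the $m$-th moment of a nonnegative variable with mean $b$. Jensen's inequality gives $Q_m\ge b^m/4$. Using $\partial_aQ_k=kQ_{k-1}$ and \eqref{eq:fit}, we find by induction on $k$ that $Q_k(\cdot,\bs\mu_\theta)$ is positive and increasing on $[\theta,\infty)$ for $m<k\le n$. Now choose $\delta\le\min_{\theta\in J}Q_n(\theta,\bs\mu_\theta)/[\bs\mu_\theta]^n$. Then $G(\theta,\bs\mu_\theta)=0$ for $\theta\in J$, and \eqref{eq:fit} completes the proof.
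\end{proof}

The functions \eqref{eq:form} are now defined. Each $H_k$ is homogeneous of degree $k$ and is positive at the rest states with $\theta\in(0,1]$. With the convention $H_m=\frac34a_+^m\ge0$, equation \eqref{eq:euler} gives:
\begin{equation}
\label{eq:DH}
\mathcal DH_k\ge k(H_{k-1}-H_k),\qquad m<k\le n.
\end{equation}

\subsection{Construction of the Controller}

For $y_1,y_2>0$, define:
\begin{equation}
\theta=y_1^2/y_2,\qquad s=y_2/y_1,\qquad\zeta_k=y_k/(\theta s^k),
\end{equation}
so that $\zeta_1=\zeta_2=1$. For $0<\eta\le1/(2n)$, let $W$ be the set of such states that satisfy:
\begin{equation}
\theta\le1+\eta,\quad|\zeta_k-1|\le k\eta\ \ (k<n),\quad\zeta_n\ge1-n\eta.
\end{equation}
Let $Z=\{\mb y\mid y_1=\dots=y_{n-1}=0,\ y_n\ge0\}$.

For small $\eta$, all the $H_k$ are positive on $W$. To see this, we may assume $s=1$ by homogeneity, and $\zeta_n\le1$ because $H_n$ increases with $y_n$. Then $y_k\ge\theta/2$ and $P_k=O(\theta^{k/m})$, which settles all $\theta$ below some $\theta_*>0$ independent of $\eta$. The remaining states lie within $O(\eta)$ of the compact set of rest states with $\theta\in[\theta_*,1]$, on which every $H_k$ is positive. We fix such an $\eta$. All the $H_k$ are also nonnegative on $Z$.

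The set $W\cup Z$ is closed. Indeed, $y_2\ge y_1^2/(1+\eta)$ on $W$, so a limit point of $W$ with $y_1>0$ belongs to $W$. On $W$ we also have:
\begin{equation}
0<y_k\le2\,y_1^{\frac{n-k}{n-1}}(2y_n)^{\frac{k-1}{n-1}},\qquad k<n,
\end{equation}
so a limit point with $y_1=0$ belongs to $Z$.

Our controller is:
\begin{equation}
\label{eq:controller}
v(\mb y)=\begin{cases}(1-\eta)\,y_1^2/y_2,&\mb y\in W,\\0,&\mb y\in Z,\\1,&\text{otherwise},\end{cases}
\end{equation}
which takes values in $[0,1]$. By its solution we mean the one that follows $v=1$ until it first meets $W\cup Z$, and then follows the formula for the set that it has met. We show below that it never leaves that set, so it obeys \eqref{eq:controller} at all times.

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Minimality is Theorem~\ref{thm:lower}(a). Let the initial state lie in $\C$. The following statements hold for as long as the solution of \eqref{eq:sf} exists.

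\emph{Before the switch.} For $k<n$ we have $\dot H_k=\mathcal DH_k$. For $k=n$, the inequalities \eqref{eq:last}, \eqref{eq:DH} and $y_n\ge H_n$ give:
\begin{equation}
\dot H_n\ge\mathcal DH_n-n(y_n)_-\ge n\big(H_{n-1}-(H_n)_+\big).
\end{equation}
Thus $\dot H_k\ge0$ whenever $H_k<0\le H_{k-1}$. By induction on $k$, the state remains in $\C$, and in particular $y_n\ge0$.

Let $\bar{\mb y}$ solve \eqref{eq:lags} with $v=1$ and $\bar{\mb y}(0)=\mb y(0)$. Then $y_k=\bar y_k$ for $k<n$, and $y_n\ge\bar y_n$ by comparison. Let $\rho$ be the largest of $|a(0)|$ and $|\mu_j(0)|^{1/j}$, $2\le j\le n$. We may assume $\rho>0$, since otherwise $\mb y(0)\in Z$. Along $\bar{\mb y}$:
\begin{equation}
a(t)=e^{-t}\big(a(0)+e^t-1\big),\qquad\mu_j(t)=e^{-jt}\mu_j(0).
\end{equation}
For $K>1$, at time $t_1=\log(1+K\rho)$ we have $a>0$ and $|\mu_j|/a^j\le(K-1)^{-j}$. Fix $K$ large, depending only on $n$ and $\eta$. By \eqref{eq:moments}, each $\bar y_k/a^k$ is then so close to $1$ that $\bar{\mb y}(t_1)\in W$. Increasing $y_n$ preserves membership in $W$, so the switch occurs at some time $t_0\le t_1$. Until then:
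\begin{equation}
\label{eq:phase1}
|y_k(t)|\le\big((K+2)\rho\big)^k,\qquad k<n.
\end{equation}

\emph{After the switch.} The set $Z$ is invariant under $v=0$, by \eqref{eq:lags} and \eqref{eq:last}. Suppose instead that $\mb y(t_0)\in W$. With $v=(1-\eta)\theta$, direct computation gives:
\begin{gather}
\dot s=1+\eta-s,\qquad s\dot\theta=-2\eta\theta,\label{eq:slide}\\
s\dot\zeta_k=k\zeta_{k-1}-\big(k+(k-2)\eta\big)\zeta_k,\quad3\le k<n.\label{eq:zeta}
\end{gather}
For $k=n$, \eqref{eq:zeta} holds with $\ge$ while $y_n>0$. By \eqref{eq:slide}, $s$ and $\theta$ stay positive and $\theta$ decreases. Suppose that $|\zeta_{k-1}-1|\le(k-1)\eta$. Then $s\dot\zeta_k\ge2\eta$ when $\zeta_k=1-k\eta$. For $k<n$, we also have $s\dot\zeta_k\le-k\eta$ when $\zeta_k=1+k\eta$. By induction on $k$, the solution remains in $W$, and hence in $\C$.

Let $\nu=2\eta/(1+\eta)$, and let $s_0,\theta_0$ be the values at time $t_0$. By \eqref{eq:slide}, we have $s\le\max\{s_0,2\}$ and $\theta s^\nu=\theta_0s_0^\nu e^{-\nu(t-t_0)}$. Treating the cases $s_0\ge2$ and $s_0<2$ separately, we obtain for $k<n$:
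\begin{equation}
0<y_k\le2\theta s^k\le\big(4y_k(t_0)+2^{k+2}y_1(t_0)^\nu\big)e^{-\nu(t-t_0)}.
\end{equation}
Together with \eqref{eq:phase1} and $e^{t_0}\le1+K\rho$, this proves \eqref{eq:decay}.

\emph{The full system.} In every case, including the two special cases above, the functions \eqref{eq:form} vanish at the origin, have independent differentials there, and satisfy $H_n\le h_0$. The controller is locally bounded and renders $\C$ safe. The functions therefore form a barrier family.

By \eqref{eq:decay}, the variables $\mb e,\dots,\mb e^{(r-1)}$ decay exponentially, with an amplitude that tends to zero with the initial state. The top level obeys:
\begin{equation}
\dot{\mb x}=\mb f_0+\mb g_0\mb k_0+\mb g_0\mb R^{-1}\mb e.
\end{equation}
A smooth system whose origin is asymptotically stable under zero input is locally input-to-state stable \cite{sontag}. Hence solutions from small initial states in $\C$ exist for all time, stay small and converge to the origin. For the scalar chain we take $k_0=-x$. The top level is then $\dot x=-x+e_1$, and convergence holds from all of $\C$.
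\end{proof}

\begin{remark}
For $\beta=1$, Theorem~\ref{thm:lower}(b) shows that a stabilizing controller for this family must be discontinuous at the goal. The controller \eqref{eq:controller} is also discontinuous on the boundary of $W$, and we do not claim that this is necessary.
\end{remark}

\section{Examples}
\label{sec:examples}
We write out the family of Theorem~\ref{thm:square} for two chains of integrators with the constraint $x\ge0$.

\begin{example}
For $\dot x=\xi$, $\dot\xi=u$, we have $y_2=x$, $y_1=x+\xi/2$ and $q(\tau)=\tau+y_1$. The family consists of the single function:
\begin{equation}
H_2=y_2-y_1^2=x-\tfrac14(\xi+2x)^2.
\end{equation}
This is \eqref{eq:taylor} with $k_0=-2x$ and $\mu=2$. One step of safe backstepping is thus the first case of \eqref{eq:root}.
\end{example}

\begin{example}
For $x^{(4)}=u$, the high-order safe set is described by the four functions:
\begin{gather*}
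y_4=x,\quad y_3=x+\tfrac14\dot x,\quad y_2=x+\tfrac7{12}\dot x+\tfrac1{12}\ddot x,\\
y_1=x+\tfrac{13}{12}\dot x+\tfrac38\ddot x+\tfrac1{24}x^{(3)}.
\end{gather*}
Here $q(\tau)=\tau^2+2y_1\tau+b$, with $b=3y_2-2y_1^2$, and two functions suffice:
\begin{equation}
H_3=y_3-y_1b,\qquad H_4=x-b^2.
\end{equation}
The input $v=1$ is $u=24(1-x)-50\dot x-35\ddot x-10x^{(3)}$. It gives $\dot b=2(y_1-b)$, and hence $\dot H_3=-3H_3$ and $\dot H_4=4(H_3-H_4)$. By Theorem~\ref{thm:lower}, one smooth function is not enough, a convex safe set needs three, and a controller that vanishes continuously at the goal needs four.
\end{example}

\section{Conclusion}
When the goal lies on a constraint of global relative degree $n$, the least size of a smooth barrier family is $\lceil n/2\rceil$. The factor of two gained by one step of safe backstepping can therefore be kept at every even order, and it cannot be improved. For the strict-feedback systems of Section~\ref{sec:joint}, the same number of $C^{1,1}$ functions also allows asymptotic stabilization by a switching controller. Two questions remain open: whether stabilization is always possible with $\lceil n/2\rceil$ functions of class $C^\infty$, and whether the discontinuity of the controller can be confined to the goal.

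\end{document}
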